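# The Price of Few Version Spaces in Inductive Query Answering

Claude

*Autonomous unpublished manuscript*

**Abstract** The answer to a Boolean inductive query can be stored as a union of version spaces, each given by its two borders. We ask whether such a representation can have few version spaces and small borders at the same time, and show that this fails already in dimension two. First, for every $k\ge2$, passing from $k+1$ version spaces to $k$ can enlarge the borders exponentially. Secondly, we determine the worst-case trade-off for solution sets of dimension two over $n$ items. If the disjuncts of the query have width $w$, between order $\log n$ and order $n/\log n$, then the best $k$ version spaces have borders of size $2^{\Theta(n/k^{1/w})}$, up to a factor $k2^{O(w)}$. We also obtain solution sets with polynomial border size $O(m)$ that need borders of size $2^{\Omega(n^\delta)}$ when only $m^{1-\delta}$ version spaces are allowed. Thirdly, we show that these sets arise from the disjunction of one minimum and one maximum frequency constraint.

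## 1 Introduction

An inductive query asks for all patterns that satisfy a Boolean combination of monotonic and anti-monotonic predicates. The solution set is usually too large to be listed, so it is returned in condensed form. For a conjunction of predicates it is a version space, which is determined by its borders of most general and most specific elements [9, 10].

De Raedt, Jaeger, Lee and Mannila [4] extended this representation to arbitrary Boolean queries by writing the solution set as a union of version spaces. They name two criteria for a good representation: the number of version spaces and the total size of their borders [4, Section 1.4]. Their theory settles the first. The least possible number, called the dimension, is characterized by alternating chains and attained by a canonical decomposition. They also observe that the many overlapping components obtained from a disjunctive normal form can inflate the borders. This suggests that the two criteria go together.

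In this paper we ask whether they do. Suppose that a solution set has small dimension, and that it also has some decomposition with small borders. Does it have one decomposition that is reasonably good in both respects? If not, how quickly do the borders shrink as more version spaces are allowed?

It has long been known that the borders of a single version space can be exponentially large [5]. That fact does not answer the question, because a convex set never gains from being split. A conflict between the two criteria can first arise in dimension two, and we show that it is severe there. A solution set of dimension two over $n$ items can be a union of $m$ intervals, with $m$ polynomial in $n$, although every decomposition into $m^{1-\delta}$ version spaces has borders of size $2^{\Omega(n^\delta)}$. With quasi-polynomial $m$, every decomposition into polynomially many version spaces can require size $2^{\Omega(n)}$. Both statements are instances of one lower bound, for which we also give a matching upper bound in terms of the width of the query.

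The rest of the paper proceeds as follows. Section 2 defines the problem and illustrates it. Section 3 shows that each single version space can be worth an exponential factor. The general trade-off is established in Section 4. Sections 5 and 6 carry it over to frequency queries and to propositional normal forms. Section 7 discusses related work and open questions.

## 2 Borders of Generalized Version Spaces

We work in the pattern domain of itemsets. Let $\mathcal I$ be a set of $n$ items and $\mathcal L=2^{\mathcal I}$. A dataset $D$ is a list of transactions $d\subseteq\mathcal I$, and the frequency $f(\phi,D)$ is the number of transactions that contain $\phi$. Logarithms are to base 2.

A set $V\subseteq\mathcal L$ is a *version space*, or is *convex*, if $\phi\subseteq\psi\subseteq\phi'$ and $\phi,\phi'\in V$ imply $\psi\in V$. Smaller itemsets are more general, so the border $G(V)$ consists of the inclusion-minimal elements of $V$, and $S(V)$ of the inclusion-maximal ones. Every element of $V$ lies in an *interval* $[g,s]=\{\phi\mid g\subseteq\phi\subseteq s\}$ with $g\in G(V)$ and $s\in S(V)$.

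**Definition 2.1** A *decomposition* of $I\subseteq\mathcal L$ is a family of version spaces $V_1,\dots,V_k$ with union $I$. Its *border size* is $\sum_i(|G(V_i)|+|S(V_i)|)$. The least possible $k$ is the *dimension* of $I$. For $k\ge\dim(I)$, we write $b_k(I)$ for the least border size of a decomposition into at most $k$ version spaces.

The components may overlap, and they need not be definable from the predicates of a query. Lower bounds on $b_k$ therefore apply to every decomposition method.

**Example 2.2** The interval $[g,s]$ is the solution set of
$$\mathsf{is\_more\_specific}(p,g)\wedge\mathsf{is\_more\_general}(p,s).$$
A union $I$ of $m$ intervals has $b_m(I)\le2m$. If $I$ is convex, then each of its border elements occurs in the corresponding border of some component of every decomposition. Hence $b_k(I)=b_1(I)$ for all $k$. □

We will use two elementary facts.

**Lemma 2.3**

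(i) If $U$ is closed under supersets and $L$ under subsets, then $U\cap L$ is convex, $G(U\cap L)\subseteq G(U)$, and $S(U\cap L)\subseteq S(L)$.

(ii) If $Z$ is convex and nonempty, and contains neither $\emptyset$ nor $\mathcal I$, then $\mathcal L\setminus Z$ has dimension 2.

**Proof:** (i) Convexity is immediate. If $\phi\in U\cap L$ has a proper subset in $U$, that subset also belongs to $L$. This gives the statement on $G$, and the one on $S$ is dual.

(ii) By convexity, a pattern outside $Z$ has no subset in $Z$ or has no superset in $Z$. These two conditions define convex sets disjoint from $Z$, so the dimension is at most 2. A convex set containing both $\emptyset$ and $\mathcal I$ is all of $\mathcal L$, so the dimension is not 1. □

**Example 2.4** Let the items form an $r\times r$ grid, $r\ge3$. Let $Z$ consist of the rows and the complements of the columns. This is an antichain, so $I=\mathcal L\setminus Z$ has dimension 2.

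In a decomposition into two version spaces, one contains $\emptyset$ and the other contains $\mathcal I$. Every element of the first omits an item of each row, and every element of the second contains an item of each column. Thus a maximal element of the first, or a minimal element of the second, accounts for at most $2^{n-r}$ patterns. Since $|I|=2^n-2r$, we get $b_2(I)\ge2^r-1$.

Now take three version spaces: the proper subsets of rows, the proper supersets of complements of columns, and the patterns that neither lie in a row nor contain the complement of a column. By Lemma 2.3(i), the borders of the third consist of pairs and complements of pairs. Hence $b_3(I)=O(r^4)$. □

## 3 Saving One Version Space

Example 2.4 leaves open the possibility that the difficulty is confined to decompositions with exactly $\dim(I)$ components. The following theorem shows that the jump can be placed at any $k$.

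**Theorem 3.1** Let $k,r\ge2$. There is a set $I$ of dimension 2 over $n=kr(r+1)$ items with
$$b_{k+1}(I)=O(kn)\qquad\text{and}\qquad b_k(I)\ge2^{r/2-1}.$$

**Proof:** Write $[r]=\{1,\dots,r\}$. The items are the elements of $Y=Y_1\cup\dots\cup Y_k$, where $Y_i=\{y_{i,1},\dots,y_{i,r}\}$, and of $X=[k]\times[r]\times[r]$. Put $c_i=Y_1\cup\dots\cup Y_i$ for $0\le i\le k$. For $i\in[k]$ and $j\in[r]$ define
$$z_{i,j}=c_{i-1}\cup\{y_{i,j}\},$$
$$P_{i,j}=\{(i',j,j')\mid i'>i,\ j'\in[r]\},\qquad N_{i,j}=\{(i,j',j)\mid j'\in[r]\},$$
$$Z_{i,j}=\{\phi\mid\phi\cap Y=z_{i,j},\ P_{i,j}\subseteq\phi,\ N_{i,j}\cap\phi=\emptyset\}.$$
Each $Z_{i,j}$ is a nonempty interval. Let $Z_i=\bigcup_jZ_{i,j}$, $Z=\bigcup_iZ_i$ and $I=\mathcal L\setminus Z$.

First we determine the dimension. Suppose that $\phi\subseteq\phi'$ with $\phi\in Z_{i,j}$, $\phi'\in Z_{i',j'}$ and $(i,j)\ne(i',j')$. Then $z_{i,j}\subseteq z_{i',j'}$ forces $i<i'$. The item $(i',j,j')$ lies in $P_{i,j}\cap N_{i',j'}$, and hence in $\phi\setminus\phi'$, a contradiction. So $Z$ is convex, and Lemma 2.3(ii) applies.

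Secondly, we construct $k+1$ components. Let $U_i$ consist of the supersets of the patterns
$$z_{i,j}\cup\{x\}\qquad(j\in[r],\ x\in(Y\setminus z_{i,j})\cup N_{i,j}).$$
Let $L_i$ consist of the subsets of the patterns
$$\mathcal I\setminus\{y\}\ \ (y\in c_{i-1}),\qquad \mathcal I\setminus Y_i,\qquad z_{i,j}\cup(X\setminus\{x\})\ \ (j\in[r],\ x\in P_{i,j}).$$
If $\phi\cap Y$ contains none of $z_{i,1},\dots,z_{i,r}$, then $\phi\in L_i$. If it properly contains one of them, then $\phi\in U_i$. If it equals $z_{i,j}$, then $\phi\in U_i\cup L_i$ exactly when $\phi\notin Z_{i,j}$. Therefore $U_i\cup L_i=\mathcal L\setminus Z_i$.

Every element of $U_i$ meets $Y_i$, so $U_i$ is also disjoint from $Z_{i'}$ for $i'<i$. No element of $L_i$ contains $c_i$, so $L_i$ is also disjoint from $Z_{i'}$ for $i'>i$. With $U_0=L_{k+1}=\mathcal L$, the version spaces $V_i=U_i\cap L_{i+1}$, $0\le i\le k$, are thus contained in $I$. They cover $I$: for $\phi\in I$, the largest $i$ with $\phi\in U_i$ satisfies $\phi\in L_{i+1}$. By Lemma 2.3(i), each $V_i$ has $O(kr^2)$ border elements.

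Finally, consider a decomposition into at most $k$ version spaces with border size $B$, and put $u=\log B+1$. Choose $\xi\subseteq X$ uniformly at random. An element $g$ of a $G$-border with $|g\cap X|>u$ satisfies $g\cap X\subseteq\xi$ with probability at most $2^{-u}$. An element $s$ of an $S$-border with $|X\setminus s|>u$ satisfies $\xi\subseteq s$ with probability at most $2^{-u}$. As $B2^{-u}=1/2$, we can fix $\xi$ for which none of these events occurs.

The $k+1$ patterns $c_i\cup\xi$ belong to $I$, so two of them, with indices $i<i'$, lie in the same component. This component has border elements $g\subseteq c_i\cup\xi$ and $s\supseteq c_{i'}\cup\xi$ with $|g\cap X|\le u$ and $|X\setminus s|\le u$. The sets $N_{i+1,j}$, $j\in[r]$, are pairwise disjoint, and so are the sets $P_{i+1,j}$. If $2u<r$, some $j$ therefore satisfies $N_{i+1,j}\cap g=\emptyset$ and $P_{i+1,j}\subseteq s$. Then
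$$z_{i+1,j}\cup(g\cap X)\cup P_{i+1,j}\ \in\ [g,s]\cap Z,$$
which contradicts convexity. Hence $u\ge r/2$. □

## 4 The Trade-off

The sets of Theorem 3.1 have small borders once $n$ components are allowed. This reflects the proof, which rests on a single chain of patterns. We now show that the trade-off can continue far beyond $n$ components, and determine its shape. We begin with a decomposition method, and then construct solution sets on which it is essentially optimal.

### 4.1 Queries of Bounded Width

From now on the items are partitioned into *cells* of four items each. A cell may be thought of as an attribute with a constant number of values.

**Definition 4.1** An interval $[g,s]$ *constrains* a cell if $g$ contains an item of the cell or $s$ omits one. A set has *width* at most $w$ if it is a union of intervals that each constrain at most $w$ cells.

**Theorem 4.2** If $I$ has width at most $w$ and $k\ge n+1$, then
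$$\log b_k(I)\le6n\left(\frac{n+1}{k}\right)^{1/w}+4w+1+\log k.$$

**Proof:** For a union of cells $X$ and $0\le j\le|X|$, let
$$V_{X,j}=\{\phi\mid\ |\phi\cap X|=j,\text{ and every }\psi\text{ with }\psi\cap X=\phi\cap X\text{ is in }I\}.$$
Comparable elements of $V_{X,j}$ agree on $X$, so this set is convex. For fixed $X$ there are at most $n+1$ such sets, with total border size at most $2^{|X|+1}$. They lie in $I$ and cover every interval within $I$ that constrains only cells of $X$.

Put $\lambda=(k/(n+1))^{1/w}$. If $\lambda<e$, the choice $X=\mathcal I$ proves the bound. Otherwise let $p=\lfloor\lambda/e\rfloor\ge\lambda/6$. Distribute the cells evenly over $pw$ parts, some possibly empty, and let $X$ range over the unions of $w$ parts. There are at most
$$\binom{pw}{w}\le(ep)^w\le\frac{k}{n+1}$$
choices, each with $|X|\le n/p+4w$. The resulting sets $V_{X,j}$ form a decomposition of $I$ with at most $k$ components and border size at most $k2^{6n/\lambda+4w+1}$. □

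This method makes no use of the dimension of $I$. One might expect to do much better when the dimension is 2. We will see that one cannot.

### 4.2 A Family of Solution Sets

The complement of our solution set will be an antichain, which gives dimension 2. The antichain property is enforced by bookkeeping: whenever a block of items has an unusual size, that size must be recorded in a register. The block can choose which register is used. An interval that constrains few cells will therefore be unable to prevent the entry from being made.

To write information in the presence of constrained cells, we use the classical method of coding for memories with stuck positions [7].

**Lemma 4.3** For every $h\ge1$ there is a $2h\times12h$ matrix $H$ over $\mathbb F_2$ with the following property. If at most $3h$ coordinates of $v\in\mathbb F_2^{12h}$ are prescribed, the others can be chosen to give $Hv$ any desired value.

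**Proof:** Choose $H$ uniformly at random. A fixed nontrivial combination of its rows has weight at most $3h$ with probability at most $2^{-12h(1-\eta)}<2^{-2h}$, where $\eta<0.812$ is the binary entropy of $1/4$. So for some $H$ all such combinations have weight greater than $3h$. This matrix retains rank $2h$ when any $3h$ columns are deleted. □

Fix $h\ge9$ and such a matrix $H$. Label the items of each cell $1,2,3,4$. The *state* of a cell in a pattern is the set of labels of the items present. A cell is *idle* if its state is $\{1,2\}$ or $\{3,4\}$. It is *marked* if its state contains 1 but not 2. Idle, empty and full cells are not marked.

A *word* is a sequence of $12h$ cells, and so has $48h$ items. Its *value* in a pattern is $Hv$, where $v$ indicates the cells that are not idle. The items are divided into $2^h$ words called *blocks* and $2^h$ words called *registers*. Thus
$$n=96h2^h.$$
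The registers are indexed by $\mathbb F_2^h$. A block *points to* the register whose index is formed by the first $h$ coordinates of the block's value. To each pair of a block $\beta$ and a number $c\in\{0,\dots,48h\}$ we assign a distinct nonzero vector $\langle\beta,c\rangle\in\mathbb F_2^{2h}$. This is possible because $48h+1<2^h$.

**Definition 4.4** A pattern $\phi$ is *consistent* if the following hold for every block $\beta$, register $\rho$ and number $c\in\{0,\dots,48h\}$:

(C1) $|\phi\cap\rho|=24h$.

(C2) The value of $\rho$ is $\langle\beta,c\rangle$ if and only if $\beta$ points to $\rho$ and $|\phi\cap\beta|=c\ne24h$.

**Lemma 4.5** The consistent patterns form an antichain.

**Proof:** Let $\phi\subseteq\phi'$ be consistent. By (C1) they agree on all registers. Suppose that a block $\beta$ has size $c\ne24h$ in one of the two patterns. Then some register has value $\langle\beta,c\rangle$ in that pattern, and hence in both. By (C2), $\beta$ has size $c$ in both. So every block has the same size in $\phi$ and $\phi'$, which gives $\phi=\phi'$. □

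Let $1\le w\le2^h$. Form $w$ disjoint *groups* of $\lfloor2^h/w\rfloor$ blocks each. A group has $q=12h\lfloor2^h/w\rfloor$ cells, where
$$n/16\le qw\le n/8.\tag{1}$$
A *transversal* is a set of $w$ cells, one from each group.

**Definition 4.6** Let $Z_w$ be the set of consistent patterns in which some group has no marked cell, and let $I_w=\mathcal L\setminus Z_w$.

**Lemma 4.7** The set $I_w$ has dimension 2. It is a union of at most $q^w+2^{98h}$ intervals, each constraining at most $\max(w,24h)$ cells.

**Proof:** The set $Z_w$ is an antichain. It contains every pattern whose cells are all idle, and by (C1) it contains neither $\emptyset$ nor $\mathcal I$. So Lemma 2.3(ii) applies.

A pattern is in $I_w$ if and only if all cells of some transversal are marked, or it is inconsistent. The first condition gives $q^w$ intervals that each constrain $w$ cells. An inconsistency is witnessed by the contents of one block and one register. This gives at most $2^{2h}2^{96h}$ intervals that each constrain $24h$ cells. □

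### 4.3 The Lower Bound

**Theorem 4.8** For all $1\le w\le2^h$ and $k\ge2$,
$$\log b_k(I_w)\ge\frac{n}{2100\,k^{1/w}}-2w.$$

**Proof:** Consider a decomposition of $I_w$ into at most $k$ version spaces with border size $B$, and put $u=\log B+1$. We may assume that $u\le n/768=h2^h/8$, since otherwise the bound holds.

*Step 1: Many solutions lie in intervals with few constraints.* Choose a pattern $z$ by giving each cell, independently and uniformly, one of the two idle states. For a transversal $a$, let $z^a$ be obtained by changing the state of each cell of $a$ to $\{1,3\}$. Then $z^a\in I_w$.

Fix $a$. Each item in a cell outside $a$ belongs to $z^a$ with probability $1/2$, independently for different cells. So an element $g$ of a $G$-border that has items in more than $u$ cells outside $a$ satisfies $g\subseteq z^a$ with probability at most $2^{-u}$. Likewise, an element $s$ of an $S$-border that omits items in more than $u$ cells outside $a$ satisfies $z^a\subseteq s$ with probability at most $2^{-u}$.

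Call $a$ *good* if none of these events occurs. This has probability at least $1-B2^{-u}=1/2$. We fix $z$ for which at least $q^w/2$ transversals are good.

Assign each good $a$ to a component $V$ that contains $z^a$, and choose $g_a\in G(V)$ and $s_a\in S(V)$ with $g_a\subseteq z^a\subseteq s_a$. We say that $a$ constrains a cell if $[g_a,s_a]$ does. Thus $a$ constrains at most $2u$ cells outside $a$.

Call a word *heavy for $a$* if it contains more than $h$ of these cells. At most $2u/h\le2^{h-2}$ words are heavy for $a$. Let $T_a$ be the set of cells outside $a$ that are constrained by $a$ or lie in a word heavy for $a$. Since a word has $12h$ cells,
$$|T_a|\le24u.\tag{2}$$

*Step 2: Transversals that share a component.* We claim that distinct good transversals $a,b$ assigned to the same component satisfy
$$T_a\cap b\ne\emptyset\quad\text{or}\quad T_b\cap a\ne\emptyset.\tag{3}$$
Suppose that both intersections are empty. We will construct an element of $Z_w$ in $[g_a,s_b]$, which contradicts the convexity of the component.

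Start from $z$, and change the state of each cell of $a\cup b$ to $\{1,3\}$. The resulting pattern differs from $z^a$ only in the cells of $b\setminus a$, which $a$ does not constrain. So it contains $g_a$. Symmetrically, it is contained in $s_b$. Each of the following operations keeps a pattern inside $[g_a,s_b]$:

- filling a cell that $b$ does not constrain;
- emptying a cell that $a$ does not constrain;
- changing a cell that neither constrains.

Choose a group in which the cell $\alpha$ of $a$ differs from the cell $\alpha'$ of $b$. Let $\beta$ and $\beta'$ be the blocks containing these cells. Since $\alpha\notin b\cup T_b$, the cell $\alpha$ is not constrained by $b$, and $\beta$ is not heavy for $b$. Similarly, $\alpha'$ is not constrained by $a$, and $\beta'$ is not heavy for $a$. Fill $\alpha$ and empty $\alpha'$. The chosen group now has no marked cell.

It remains to restore consistency. At least $2^{h-1}$ registers are heavy for neither $a$ nor $b$. Choose two of them, $\rho$ and $\rho'$.

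All but at most $h+2\le3h$ cells of $\beta$ are idle and not constrained by $b$. By Lemma 4.3 we can fill some of these so that $\beta$ points to $\rho$. Let $c$ be the resulting size of $\beta$. If $c=24h$, leave $\rho$ unchanged. Otherwise, note that all cells of $\rho$ are idle, and that at most $2h$ of them are constrained by $a$ or $b$. By Lemma 4.3 we can change some of the others to $\{1,3\}$ so that $\rho$ has value $\langle\beta,c\rangle$.

If $\beta'\ne\beta$, treat $\beta'$ and $\rho'$ in the same way, except that the pointer of $\beta'$ is set by emptying idle cells that $a$ does not constrain.

In the final pattern every register cell has two items, so (C1) holds. Every block other than $\beta$ and $\beta'$ has size $24h$. Each block of a different size has that size recorded in the register it points to, and all other registers have value zero. So (C2) holds. The chosen group has only idle, empty and full cells. Hence the pattern lies in $Z_w\cap[g_a,s_b]$, and (3) is proved.

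*Step 3: Counting.* Property (3) bounds the number of transversals per component by Tuza's inequality for set pairs [11]. We include the short argument. Put $t=24u$, and form a set $R$ by selecting each cell independently with probability $p=w/(w+t)$. By (2), the event that $a\subseteq R$ and $T_a\cap R=\emptyset$ has probability at least
$$p^w(1-p)^t\ge\left(\frac{w}{e(w+t)}\right)^w.$$
By (3), these events are mutually exclusive for the good transversals assigned to one component. Summing over the components gives
$$\frac{q^w}{2}\le k\left(\frac{e(w+t)}{w}\right)^w.$$
With (1) we obtain
$$w+24u\ge\frac{qw}{e(2k)^{1/w}}\ge\frac{n}{87\,k^{1/w}}.$$
The theorem follows from $\log B=u-1$. □

We now combine the two bounds. As before, $n=96h2^h$, so $h=\Theta(\log n)$ and $2^h=\Theta(n/\log n)$.

**Corollary 4.9**

(i) Let $24h\le w\le2^h$ and $k\ge2$. Then
$$\frac{n}{2100\,k^{1/w}}-2w\ \le\ \max_I\,\log b_k(I)\ \le\ \frac{12n}{k^{1/w}}+4w+1+\log k,$$
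where $I$ ranges over the sets of dimension 2 and width at most $w$.

(ii) Fix $w\ge98$ and $0<\delta<1$, and let $m=n^w$. For large $h$, the set $I_w$ is a union of at most $m$ intervals, but every decomposition into at most $m^{1-\delta}$ version spaces has border size $2^{\Omega(n^\delta)}$.

(iii) The set $I_h$ is a union of $n^{O(\log n)}$ intervals, but for each fixed $c$, every decomposition into at most $n^c$ version spaces has border size $2^{\Omega(n)}$.

**Proof:** The lower bounds follow from Lemma 4.7 and Theorem 4.8. In (ii) we use $q^w+2^{98h}\le n^w$ and $k^{1/w}\le n^{1-\delta}$. In (iii) we use $n\le2^{3h}$, so that $k^{1/h}\le2^{3c}$.

For the upper bound in (i), note that $(n+1)^{1/w}\le2$. If $k\ge n+1$, apply Theorem 4.2. If $k\le n$, the claimed bound exceeds $6n$, whereas $b_k(I)\le b_2(I)\le2^{n+2}$. □

## 5 Frequency Queries

So far $I_w$ has been described by a long disjunction. We now show that it is also the answer to a query with just two predicates, of the kind used to motivate Boolean inductive queries in [4]: find the patterns that are frequent in one dataset or infrequent in another.

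**Theorem 5.1** There are datasets $D_1,D_2$ with $n^{O(w)}$ transactions and an integer $\theta$ such that $I_w$ is the solution set of
$$\mathsf{minimum\_frequency}(p,\theta+1,D_1)\ \vee\ \mathsf{maximum\_frequency}(p,\theta-1,D_2).\tag{4}$$

**Proof:** Call a dataset *flat* if all consistent patterns have the same frequency in it. A concatenation of flat datasets is flat. So is the list of all intersections $d\cap d'$ of transactions from two flat datasets, because its frequency function is the product of the two.

First we show that for each word $X$ there is a flat dataset of size $n^{O(1)}$ containing all transactions $\mathcal I\setminus R$ with $R\subseteq X$. These transactions give $\phi$ the frequency $2^{|X\setminus\phi|}$. If $X$ is a register, they already form a flat dataset, by (C1).

If $X$ is a block $\beta$, we add further transactions. For each register $\rho$ and each $\tau\subseteq\rho$ of size $24h$, add $(\mathcal I\setminus\rho)\cup\tau$ with multiplicity
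$$\begin{cases}2^{48h}+2^{24h}-2^{48h-c}&\text{if }\tau\text{ gives }\rho\text{ a value of the form }\langle\beta,c\rangle,\\ 2^{48h}&\text{otherwise.}\end{cases}$$
A consistent $\phi$ lies in this transaction exactly when $\phi\cap\rho=\tau$. If $|\phi\cap\beta|=24h$, then by (C2) no register of $\phi$ falls under the first case. Otherwise exactly one does, with $c=|\phi\cap\beta|$. Either way the total frequency is $2^{49h}+2^{24h}$, so the dataset is flat.

Taking intersections, we conclude that every transaction that omits items from at most $\max(w,2)$ words belongs to a flat dataset of size $n^{O(w)}$.

Secondly, let $\nu(\phi)$ be the number of intervals from Lemma 4.7 that contain $\phi$. Thus $\nu=0$ on $Z_w$, and $\nu\ge1$ on $I_w$. By inclusion and exclusion,
$$\mathbf 1[g\subseteq\phi\subseteq s]=\sum_{R\subseteq g}(-1)^{|R|}\,\mathbf 1[\phi\subseteq s\setminus R].$$
Each of our intervals has $|g|\le\max(w,96h)$ and constrains cells in at most $\max(w,2)$ words. Hence
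$$\nu(\phi)=f(\phi,D^+)-f(\phi,D^-)$$
for datasets $D^+,D^-$ of size $n^{O(w)}$ whose transactions omit items from at most $\max(w,2)$ words.

For each entry of $D^-$ take a flat dataset containing it, as constructed above, and let $D_2$ be their concatenation. Let $\theta$ be the common frequency of the consistent patterns in $D_2$. Obtain $D_1$ from $D_2$ by removing $D^-$ and adding $D^+$. Then, for all $\phi$,
$$f(\phi,D_1)=f(\phi,D_2)+\nu(\phi).$$
On $Z_w$ both frequencies equal $\theta$, so (4) is false. On $I_w$, either $f(\phi,D_2)\le\theta-1$, or $f(\phi,D_1)\ge\theta+\nu(\phi)\ge\theta+1$. So (4) is true. □

**Example 5.2** Fix $w\ge98$. The datasets in (4) then have polynomial size, and the answer has a decomposition of polynomial border size. Only 16 inequivalent Boolean sub-queries can be formed from the two predicates. By Theorem 4.8, every decomposition of the answer into convex solution sets of such sub-queries has border size $2^{\Omega(n)}$. This includes the canonical decomposition of [4, Section 1.4.2]. □

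## 6 Normal Forms

Our results also have a propositional reading. Following [4, Section 1.5], a *$\Theta_k$-normal form* is a disjunction of at most $k$ formulas
$$\Big(\bigvee_iM_i\Big)\wedge\Big(\bigvee_jA_j\Big),$$
where each $M_i$ is a conjunction of positive literals and each $A_j$ is a conjunction of negative literals. Empty conjunctions are allowed. The *length* of the normal form is the total number of the $M_i$ and $A_j$. We identify a truth assignment with its set of true variables.

**Theorem 6.1** For every $c$ and every $\delta<1$, there are formulas in $n$ variables, for infinitely many $n$, with the following properties. They have disjunctive normal forms of polynomial size and admit $\Theta_2$-normal forms, but all their $\Theta_k$-normal forms with $k\le n^c$ have length $2^{\Omega(n^\delta)}$.

**Proof:** The formula $\bigvee_iM_i$ defines a set closed under supersets, with at most one minimal element for each $M_i$. The dual statement holds for $\bigvee_jA_j$. By Lemma 2.3(i), a $\Theta_k$-normal form thus gives a decomposition whose border size is at most its length. Conversely, writing one conjunction for each border element turns a decomposition into a normal form. So the least length of a $\Theta_k$-normal form for a set $I$ is $b_k(I)$.

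Now choose a constant $w\ge c/(1-\delta)$, and apply Lemma 4.7 and Theorem 4.8. □

In [4], the co-NP-completeness of recognizing $\Theta_1$ is given as evidence that an optimal normal form cannot be computed efficiently. Theorem 6.1 adds an unconditional obstacle. It persists when the input is in disjunctive normal form, its dimension is known to be 2, and $n^c$ components are permitted.

## 7 Conclusions

We have shown that the two criteria for a parsimonious union of version spaces cannot be met together, even approximately. For the widths covered by Corollary 4.9(i), the worst case in dimension 2 is essentially as bad as the worst case in any dimension. The same trade-off occurs for a disjunction of two frequency constraints.

This work is related to research in both learning and complexity theory. Generalized version spaces, and the behavior of their dimension under set operations, were studied in [4, 8]. Haussler [5] exhibited exponential borders for a single version space. The closest result on representation size that we know is due to Bshouty [3]. He shows that a function composed of $d$ monotone functions of total size $s$ can have size $\Omega((s/d)^d)$ in the so-called strict monotone representation. That bound concerns one particular representation and is polynomial for fixed $d$. Ours concern all decompositions and are exponential in dimension 2.

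Amireddy, Jayasurya and Sarma [2] study the circuit complexity of the components of monotone decompositions, and Kardeş [6] proves nearly optimal bounds on the number of negations that small circuits require. When components are measured by circuit size, slicing by cardinality always gives $O(n)$ components with polynomial overhead. We borrowed that slicing in Theorem 4.2. Corollary 4.9 shows that for borders no fixed polynomial number of components suffices. The tools in our lower bound are Tuza's inequality [11] and the coding method of Kuznetsov and Tsybakov [7]. The mutual references between blocks and registers are reminiscent of the back pointers used in query complexity [1].

Several questions remain. A first concerns the worst case in terms of the number $m$ of intervals alone, for which we do not have a matching upper bound. Can $m^{1-\delta}$ version spaces require borders of size $2^{\Omega(n)}$ in dimension 2 when $m$ is polynomial? A second concerns constant width, since our consistency conditions have logarithmic width. A third is algorithmic: the constants in our construction are large, and it is not known how often a few additional version spaces shorten the answer on real data, or how to find them efficiently.
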